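\documentclass[9pt,journal]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}

\begin{document}

\title{A Short Proof of Fixed-time Synchronization for Networked Uncertain Euler-Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Dong and Chen: a distributed observer and a robust controller with sufficiently large gains synchronize uncertain Euler-Lagrange systems with a linear leader in a fixed time, provided that the digraph has a spanning tree rooted at the leader and that bounds on the inertia, Coriolis and gravity terms are known. The observer and the controller are left unchanged. After a change of the position coordinate, the backstepping estimates are replaced by one scalar inequality, which is checked in two cases. The backstepping gains then need to satisfy a single condition, which is implied by the original ones. The proof also covers the transient of the observer, so forward completeness and Lyapunov stability are obtained for all Filippov solutions.
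\end{abstract}

\section{Introduction}

A multi-agent system synchronizes in a fixed time if its errors vanish identically after a time that does not depend on the initial state. The usual way to certify this property is the criterion of \cite{polyakov}, which bounds the derivative of a Lyapunov function by two fractional powers of that function. Other tools are available. For example, \cite{lu,aldana} studied criteria in which the settling time is an integral, \cite{andrieu} introduced homogeneity in the bi-limit, and \cite{tang} proved a Lyapunov-based small-gain theorem for fixed-time stability.

The designs of interest here have their roots in finite-time control. For single integrators on a digraph, \cite{wang} used a weighted sum of powers of the local disagreements as a Lyapunov function. For higher-order nonlinear systems, \cite{huang} achieved finite-time stabilization by the adding a power integrator method of \cite{qian}. For a single uncertain manipulator, \cite{galicki} dominated the unknown dynamics by a unit-vector feedback.

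Dong and Chen \cite{dong} combined these techniques to synchronize uncertain Euler-Lagrange systems with a dynamic leader in a fixed time. Their analysis of the controller uses Young's inequality to split the cross terms into powers with six different exponents, and a multi-step selection of gains to balance these powers. Both the observer and the controller then need further estimates to reach the form required in \cite{polyakov}. More recently, \cite{cao} studied the same observer under denial-of-service attacks, with the same restriction on the exponents and constants of the same kind. We know of no proof of the main theorem of \cite{dong} other than the original one.

This paper proves that theorem for the same systems, the same control law and every choice of parameters admitted in \cite{dong}. The main step is to use a power of the virtual control as the position coordinate, and to take a Lyapunov function that is homogeneous in the new coordinates. The non-homogeneous part of the virtual control then enters the derivative only through one positive factor, and a comparison of two magnitudes decides the sign. Neither Young's inequality nor the two-power criterion is needed. We also estimate the motion before the observer settles. This step has no counterpart in \cite{dong}, where unique forward solutions are supposed to exist and the controller is analyzed from the settling time of the observer onward.

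Several ingredients are borrowed. The control law, the Lyapunov function of the observer and Lemma~\ref{lem:robust} are from \cite{dong}, and what we need about them is proved below. The integral term in \eqref{w} is that of \cite{qian,huang}, also used in \cite{dong}. Lemma~\ref{lem:cmp} is a form of the integral criterion in \cite{lu,aldana}. Splitting the state space according to the dominant variable is customary in small-gain arguments \cite{tang}. Lemma~\ref{lem:var} adapts the ${\cal L}_1$ contraction argument for compartmental systems; see \cite{como,coogan}.

The notation is as follows. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the Euclidean, ${\cal L}_1$ and maximum norms, and the matrix norms they induce. For $p>0$, we write $\sg{s}{p}=\mbox{sign}(s)|s|^p$, which equals $s^p$ when $p$ is a ratio of odd integers. Scalar functions act on vectors entry by entry.

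\section{Problem Formulation}

The followers and the leader are, respectively,
\begin{align}
&M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\; i=1,\cdots,N, \label{el}\\
&\dot\eta_0=S\eta_0,\quad q_0=E\eta_0, \label{leader}
\end{align}
where $q_i,\tau_i,q_0\in\mathbb{R}^m$, $\eta_0\in\mathbb{R}^n$, and $S,E$ are constant matrices. The continuous functions $M_i=M_i^T$, $C_i$ and $G_i$ are unknown, but for all $q_i,\dot q_i$ they obey
\begin{align}
&k_{\underline m}I_m\le M_i(q_i)\le k_{\overline m}I_m,\nonumber\\
&\|C_i(q_i,\dot q_i)\|\le k_c\|\dot q_i\|,\quad \|G_i(q_i)\|\le k_g \label{km}
\end{align}
with known positive constants. Inequalities between symmetric matrices are understood as inequalities of quadratic forms.

The agents are the nodes $0,1,\cdots,N$ of a digraph $\mathcal G$ without loops. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$, and zero otherwise. Define $H=[h_{ij}]_{i,j=1}^N$ by $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\ne j$. Follower $i$ keeps an estimate $\eta_i$ of $\eta_0$, and its control law may use only $q_i$, $\dot q_i$, $\eta_i$ and
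\begin{align*}
y_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j).
\end{align*}
Let $x$ collect the errors $q_i-q_0$, $\dot q_i-\dot q_0$ and $\bar\eta_i=\eta_i-\eta_0$ of all the followers.

Since the controller is discontinuous, solutions are taken in the sense of Filippov. For a measurable and locally bounded vector field, they exist locally and can be continued as long as they stay bounded \cite{filippov}. Uniqueness is not assumed.

{\bf Fixed-time synchronization problem:} Find a distributed control law and a constant $T^*$ such that $x=0$ is Lyapunov stable and, for all $x(0)$ and $\eta_0(0)$, every maximal closed-loop solution is defined on $[0,\infty)$ and satisfies $x(t)=0$ for $t\ge T^*$.

\begin{Assumption}\label{a1}
The digraph $\mathcal G$ has a spanning tree rooted at node $0$.
\end{Assumption}

\begin{Remark}\label{rem:H}
Assumption~\ref{a1} places the eigenvalues of $H$ in the open right half-plane; see, e.g., \cite[Lemma 1]{cao}. The off-diagonal entries of $H$ are nonpositive, so by \cite[Theorem 2.5.3]{horn} the entries of $H^{-1}$ are nonnegative and there is $D=\mbox{diag}(d_1,\cdots,d_N)>0$ with $H^TD+DH\ge2I_N$. We fix any such $D$. The column sums $\xi_1,\cdots,\xi_N$ of $H^{-1}$ are positive and satisfy $\sum_i\xi_ih_{ij}=1$ for every $j$.
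\end{Remark}

Both settling times will come from the following lemma.

\begin{Lemma}\label{lem:cmp}
Let $\psi$ and $\chi$ be continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, with $T=\int_0^\infty\psi(s)/\chi(s)\,ds<\infty$. Let $V\ge0$ be locally absolutely continuous on $[t_0,\infty)$. Suppose that for almost every $t$ there is $r\ge0$ such that
\begin{align*}
V(t)\le\int_0^r\psi(s)\,ds,\quad \dot V(t)\le-\chi(r).
\end{align*}
Then $V(t)=0$ for $t\ge t_0+T$.
\end{Lemma}

\begin{Proof}
The function $V$ is nonincreasing. Define $\rho(t)$ by $V=\int_0^\rho\psi(s)\,ds$, so that $\rho\le r$. While $V>0$, one has $\psi(\rho)\dot\rho\le-\chi(\rho)$. Hence $\int_0^\rho\psi(s)/\chi(s)\,ds$, which lies in $(0,T]$, decreases at a rate of at least one.
\end{Proof}

\section{Distributed Observer Analysis}

The observer of \cite{dong} is
\begin{align}
\dot\eta_i&=S\eta_i-Y_i,\quad Y_i=\phi(y_i),\nonumber\\
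\phi(s)&=c_1s+c_2\sg{s}{a}+c_3\sg{s}{b}, \label{ob}
\end{align}
and we require
\begin{align}
0<a<1<b,\quad c_1>\|D\otimes S\|,\quad c_2,c_3>0. \label{obgain}
\end{align}
The stacked vectors satisfy $y=(H\otimes I_n)\bar\eta$ and
\begin{align}
\dot y=(I_N\otimes S)y-(H\otimes I_n)Y. \label{yc}
\end{align}

\begin{Lemma}\label{lem:obs}
Under Assumption~\ref{a1} and \eqref{obgain}, the origin of \eqref{yc} is Lyapunov stable. Every solution is bounded and vanishes for
\begin{align*}
t\ge T_1^*:=\frac{n\,\mbox{tr}D}{\sigma}\left(\frac1{c_2(1-a)}+\frac1{c_3(b-1)}\right),
\end{align*}
where $\sigma=1-\|D\otimes S\|/c_1$.
\end{Lemma}

\begin{Proof}
Let $V=\sum_{i=1}^N\sum_{j=1}^nd_i\int_0^{y_{ij}}\phi(s)\,ds$, which is positive definite and proper. Since $\|Y\|\ge c_1\|y\|$,
\begin{align*}
\dot V&=Y^T(D\otimes S)y-\tfrac12Y^T((H^TD+DH)\otimes I_n)Y\\
&\le-\sigma\|Y\|^2.
\end{align*}
This gives stability and boundedness. For $r=\|y\|_\infty$, one has $V\le n\,\mbox{tr}D\int_0^r\phi(s)\,ds$ and $\dot V\le-\sigma\phi(r)^2$. Lemma~\ref{lem:cmp} therefore bounds the settling time by $\sigma^{-1}n\,\mbox{tr}D\int_0^\infty ds/\phi(s)$. This is at most $T_1^*$, because $\phi(s)\ge c_2s^a$ on $[0,1]$ and $\phi(s)\ge c_3s^b$ on $[1,\infty)$.
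\end{Proof}

Before $T_1^*$, the tracking errors are driven by $\dot Y$, which may be unbounded because $\phi$ has infinite slope at zero. The next lemma shows that it is integrable. It is needed only for this transient.

\begin{Lemma}\label{lem:var}
Under the conditions of Lemma~\ref{lem:obs}, there is a constant $K$ such that, along every solution of \eqref{yc}, $Y$ is absolutely continuous and $\int_0^\infty\|\dot Y\|_1dt\le K\|\dot y(0)\|_1$.
\end{Lemma}

\begin{Proof}
For $s>0$, let $p(t)=y(t+s)-y(t)$ and $P(t)=Y(t+s)-Y(t)$. Corresponding entries of $p$ and $P$ have the same sign, and $h_{ij}\le0$ for $i\ne j$. Thus, almost everywhere,
\begin{align*}
\frac{d}{dt}\|p_i\|_1\le\|S\|_1\|p_i\|_1-\sum_{j=1}^Nh_{ij}\|P_j\|_1.
\end{align*}
By Remark~\ref{rem:H}, $U=\sum_i\xi_i\|p_i\|_1$ satisfies $\dot U\le\|S\|_1U-\|P\|_1$, and so
\begin{align*}
\int_0^{T_1^*}\|P\|_1dt\le e^{\|S\|_1T_1^*}U(0).
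\end{align*}
Each entry of $Y$ is continuously differentiable where it is nonzero. Let $Y'$ consist of these derivatives, extended by zero. Dividing by $s$ and letting $s\to0$, we obtain from Fatou's lemma that $\int_0^\infty\|Y'\|_1dt\le K\|\dot y(0)\|_1$ with $K=e^{\|S\|_1T_1^*}\max_i\xi_i$. Finally, $Y(t)-Y(0)=\int_0^tY'$, as one sees by integrating each entry over the maximal subintervals of $(0,t)$ on which it is nonzero.
\end{Proof}

\section{Robust Controller Analysis}

Let $\frac12<\alpha<1<\beta$, $\gamma_1,\gamma_2>0$ and $\kappa\ge1$. Put $\mu=\beta/\alpha+\beta$ and
\begin{align*}
g(q)=\sg{\gamma_1\sg{q}{\alpha}+\gamma_2\sg{q}{\beta}}{1/\alpha}
=q\,(\gamma_1+\gamma_2|q|^{\beta-\alpha})^{1/\alpha}.
\end{align*}
In terms of the variables
\begin{align*}
\bar q_i&=q_i-E\eta_i, & \bar v_i&=\dot q_i-E\dot\eta_i,\\
\varepsilon_i&=\sg{\bar v_i}{1/\alpha}+g(\bar q_i), & \zeta_i&=\sg{\varepsilon_i}{2-\alpha},
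\end{align*}
the controller of \cite{dong} is
\begin{align}
\tau_i&=\hat M(u_{1i}+u_{2i}),\nonumber\\
u_{1i}&=-\frac{\kappa}{1-\epsilon}\,(\epsilon\|u_{2i}\|+f_i)\,\frac{\zeta_i}{\|\zeta_i\|},\nonumber\\
u_{2i}&=-k_1\sg{\varepsilon_i}{2\alpha-1}-k_2\sg{\varepsilon_i}{\mu+\alpha-2}+ES^2\eta_i, \label{ctrl}
\end{align}
where $u_{1i}=0$ if $\zeta_i=0$, $f_i=k_{\underline m}^{-1}(k_c\|\dot q_i\|^2+k_g)$, and
\begin{align*}
\hat M=\frac{2I_m}{k_{\underline m}^{-1}+k_{\overline m}^{-1}},\quad
\epsilon=\frac{k_{\underline m}^{-1}-k_{\overline m}^{-1}}{k_{\underline m}^{-1}+k_{\overline m}^{-1}}.
\end{align*}
The term $u_{1i}$ takes care of the uncertainty.

\begin{Lemma}\label{lem:robust}
Under \eqref{km}, the quantity $Z_i=\ddot q_i-u_{2i}$ satisfies $\zeta_i^TZ_i\le0$ almost everywhere along every closed-loop solution.
\end{Lemma}

\begin{Proof}
Only times with $\zeta_i\ne0$ matter. There the dynamics of agent $i$ are continuous in the state, so \eqref{el} holds in the ordinary sense and
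\begin{align*}
Z_i=u_{1i}+(M_i^{-1}\hat M-I_m)(u_{1i}+u_{2i})-M_i^{-1}(C_i\dot q_i+G_i).
\end{align*}
By \eqref{km}, $\|M_i^{-1}\hat M-I_m\|\le\epsilon$, and the last term has norm at most $f_i$. As $u_{1i}$ points against $\zeta_i$,
\begin{align*}
\zeta_i^TZ_i\le\|\zeta_i\|\big(-(1-\epsilon)\|u_{1i}\|+\epsilon\|u_{2i}\|+f_i\big),
\end{align*}
which is nonpositive for $\kappa\ge1$.
\end{Proof}

It remains to choose $k_1$ and $k_2$. Define
\begin{align*}
c&=(2-\alpha)2^{1-\alpha},\quad \lambda=\min\{\gamma_1^{1/\alpha},\gamma_2^{1/\beta}\},\\
\Lambda&=\big(\gamma_1+\gamma_2^{\alpha/\beta}\big)^{1/\alpha-1}\big(\gamma_1+\tfrac\beta\alpha\gamma_2^{\alpha/\beta}\big).
\end{align*}
Our only requirement is
\begin{align}
k:=\min\{k_1,k_2\}>4c\Lambda. \label{gain}
\end{align}
Let $\delta=\min\{c\lambda,\,k-4c\Lambda\}$, $\nu=1-\alpha/\beta$ and
\begin{align*}
\omega(r)=r^{1+\alpha}\max\{1,r\}^{\nu}.
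\end{align*}
For a scalar position $q$ and velocity $v$, we use $z=g(q)$ in place of $q$ and take
\begin{align}
w(z,v)=\frac c2z^2+\int_{-\sg{z}{\alpha}}^{v}\sg{\sg{s}{1/\alpha}+z}{2-\alpha}ds. \label{w}
\end{align}
The first term is where $w$ differs from the function in \cite{dong}. It is chosen so that the stabilizing term and the cross term in the derivative carry the same factor $g'(q)$.

\begin{Lemma}\label{lem:key}
Suppose \eqref{gain} holds. For $q,v\in\mathbb R$, let $z=g(q)$, $\varepsilon=\sg{v}{1/\alpha}+z$ and $r=\max\{|z|/2,|\varepsilon|\}$. Then $w$ is continuously differentiable, $\partial_vw=\sg{\varepsilon}{2-\alpha}$, and, for some constant $c_0>0$,
\begin{align}
&c_0r^2\le w\le3cr^2, \label{size}\\
&g'(q)\,v\,\partial_zw-k_1|\varepsilon|^{1+\alpha}-k_2|\varepsilon|^{\mu}\le-\delta\,\omega(r). \label{key}
\end{align}
\end{Lemma}

\begin{Proof}
Recall that $|\sg{s}{\alpha}-\sg{s'}{\alpha}|\le2^{1-\alpha}|s-s'|^\alpha$, by subadditivity if $s,s'$ have the same sign and by concavity otherwise. The interval of integration in \eqref{w} thus has length at most $2^{1-\alpha}|\varepsilon|^\alpha$. Along it, $\sg{s}{1/\alpha}+z$ moves monotonically from $0$ to $\varepsilon$. Hence the integral lies in $[0,2^{1-\alpha}\varepsilon^2]$, which gives the upper bound in \eqref{size}. The lower bound holds because $w$, as a function of $(z,\varepsilon)$, is continuous, positive definite and homogeneous of degree two.

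By the same estimate, the displacement of the lower limit under an increment of $z$ has an effect of second order in that increment. So $w$ has the continuous partial derivatives $\partial_vw=\sg{\varepsilon}{2-\alpha}$ and
\begin{align*}
\partial_zw=cz+(2-\alpha)\int_{-\sg{z}{\alpha}}^{v}\big|\sg{s}{1/\alpha}+z\big|^{1-\alpha}ds.
\end{align*}
The last term has modulus at most $c|\varepsilon|$, whence
\begin{align}
v\,\partial_zw\le c\,(zv+|v||\varepsilon|). \label{cross}
\end{align}

Next, with $\theta=\gamma_2|q|^{\beta-\alpha}$, one has $g'(q)=(\gamma_1+\theta)^{1/\alpha-1}(\gamma_1+\frac\beta\alpha\theta)$. This is at least $\gamma_1^{1/\alpha}$ and, for $q\ne0$, at least $z/q$. The inequality $\gamma_2|q|^\beta\le|z|^\alpha$ gives both $z/q\ge\gamma_2^{1/\beta}|z|^\nu$ and $\theta\le\gamma_2^{\alpha/\beta}|z|^{\alpha\nu}$. Therefore,
\begin{align}
\lambda\max\{1,|z|\}^\nu\le g'(q)\le\Lambda\max\{1,|z|\}^\nu. \label{slope}
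\end{align}

{\em Case 1: $|z|\ge2|\varepsilon|$.} Here $|z|=2r$. Since $\sg{v}{1/\alpha}=\varepsilon-z$, one has $zv\le0$ and $|v|\ge r^\alpha$. Thus
\begin{align*}
zv+|v||\varepsilon|=-|v|(|z|-|\varepsilon|)\le-r^{1+\alpha}.
\end{align*}
By \eqref{cross} and \eqref{slope}, the left side of \eqref{key} is at most $-c\lambda\,\omega(r)$.

{\em Case 2: $|z|<2|\varepsilon|$.} Here $|\varepsilon|=r$. Write $|v|^{1/\alpha}=sr$. Since $zv=\varepsilon v-|v|^{1+1/\alpha}$,
\begin{align*}
zv+|v||\varepsilon|\le s^\alpha(2-s)\,r^{1+\alpha}\le2r^{1+\alpha},
\end{align*}
where the last step is clear on each of $[0,1]$, $[1,2]$ and $[2,\infty)$. By \eqref{slope}, $g'(q)\le2\Lambda\max\{1,r\}^\nu$, so the first term of \eqref{key} is at most $4c\Lambda\,\omega(r)$. Moreover, $\mu-1-\alpha>\beta/\alpha-1>\nu$ gives $k_1r^{1+\alpha}+k_2r^\mu\ge k\,\omega(r)$. The left side of \eqref{key} is therefore at most $-(k-4c\Lambda)\,\omega(r)$.
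\end{Proof}

We can now prove the main result. Remark~\ref{rem:gains} below verifies that it contains the theorem of \cite{dong}.

\begin{Theorem}\label{main}
Consider \eqref{el} and \eqref{leader} under \eqref{km} and Assumption~\ref{a1}. Let $\frac12<\alpha<1<\beta$, $\gamma_1,\gamma_2>0$ and $\kappa\ge1$, and let \eqref{obgain} and \eqref{gain} hold. Then the observer \eqref{ob} and the controller \eqref{ctrl} solve the fixed-time synchronization problem with $T^*=T_1^*+T_2^*$, where
\begin{align*}
T_2^*=\frac{6cm}{\delta}\left(\frac1{1-\alpha}+\frac{\beta}{\alpha(\beta-1)}\right).
\end{align*}
\end{Theorem}

\begin{Proof}
The relations $y=(H\otimes I_n)\bar\eta$ and
\begin{align*}
\bar q_i=(q_i-q_0)-E\bar\eta_i,\quad \bar v_i=(\dot q_i-\dot q_0)-E(S\bar\eta_i-Y_i)
\end{align*}
define a homeomorphism $x\mapsto(\bar q,\bar v,y)$ that fixes the origin, so we may work in the latter variables. The $y$-subsystem is autonomous and is covered by Lemma~\ref{lem:obs}. By Lemma~\ref{lem:var}, $\bar v_i$ is locally absolutely continuous and, almost everywhere,
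\begin{align*}
\dot{\bar q}_i=\bar v_i,\quad
\dot{\bar v}_i=-k_1\sg{\varepsilon_i}{2\alpha-1}-k_2\sg{\varepsilon_i}{\mu+\alpha-2}+Z_i+e_i,
\end{align*}
where $e_i=E(S^2\eta_i-\ddot\eta_i)=E(SY_i+\dot Y_i)$. Both $Y$ and $e_i$ vanish after $T_1^*$. In particular $\|Y(t)\|_1\le\int_0^\infty\|\dot Y\|_1$, and Lemma~\ref{lem:var} gives $\int_0^\infty\|e_i\|_1dt\le K_1\|\dot y(0)\|_1$ for a constant $K_1$.

Let $W_i=\sum_{j=1}^mw(g(\bar q_{ij}),\bar v_{ij})$, and let $R_i$ be the largest of the $m$ corresponding values of $r$. Lemmas~\ref{lem:robust} and \ref{lem:key} yield
\begin{align}
&c_0R_i^2\le W_i\le3cmR_i^2,\nonumber\\
&\dot W_i\le-\delta\,\omega(R_i)+R_i^{2-\alpha}\|e_i\|_1. \label{dW}
\end{align}
Hence $\dot W_i\le(W_i/c_0)^{1-\alpha/2}\|e_i\|_1$. Integrating the derivative of $(W_i+s)^{\alpha/2}$ and letting $s\downarrow0$ gives, for a constant $K_2$,
\begin{align*}
W_i(t)^{\alpha/2}\le W_i(0)^{\alpha/2}+K_2\|\dot y(0)\|_1
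\end{align*}
as long as the solution exists. The right side is a continuous function of $x(0)$ that vanishes at the origin, and $W_i$ is positive definite and proper in $(\bar q_i,\bar v_i)$. So $x$ is bounded and $x=0$ is Lyapunov stable. As the leader is linear, every maximal solution is defined on $[0,\infty)$.

For $t>T_1^*$, the last term of \eqref{dW} is zero. Apply Lemma~\ref{lem:cmp} with $\psi(s)=6cms$ and $\chi=\delta\omega$. Since $\alpha+\nu-1=\alpha(\beta-1)/\beta>0$, the time it provides is
\begin{align*}
\frac{6cm}{\delta}\left(\int_0^1s^{-\alpha}ds+\int_1^\infty s^{-\alpha-\nu}ds\right)=T_2^*.
\end{align*}
Thus every $W_i$, and with them $x$, vanishes for $t\ge T_1^*+T_2^*$.
\end{Proof}

\begin{Remark}\label{rem:gains}
Theorem~\ref{main} covers all the parameters admitted in \cite{dong}. That paper imposes \eqref{obgain} together with $b>1/a$, and it takes $\alpha$ and $\beta$ to be ratios of odd integers, so only \eqref{gain} needs to be checked. After positive terms are dropped, the gain conditions in \cite[Section IV]{dong} give
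\begin{align}
&\gamma_1>\frac{2^{1-\alpha}+c\alpha}{1+\alpha}+2L_1,\quad
\gamma_2>c\,\frac{\mu-1}{\mu}+2L_1,\nonumber\\
&k>4L_2,\quad L_1\ge c\,\frac{2\beta-\alpha}{2\beta-\alpha+1},\nonumber\\
&L_2\ge\frac{c}{s_1}\big((\lambda_1\gamma_2)^{s_1}+(\lambda_2\gamma_1)^{s_1}\big),\nonumber\\
&L_2\ge\frac{c}{s_2}\big((\lambda_3\gamma_2)^{s_2}+(\lambda_4\gamma_1)^{s_2}\big). \label{old}
\end{align}
Here $L_1,L_2$ are the auxiliary constants of that paper, the exponents $s_1=\beta+1$ and $s_2=\beta/\alpha+\alpha$ exceed $2$, and
\begin{align*}
\lambda_1&=\gamma_1^{1/\alpha}, & \lambda_2&=\tfrac\beta\alpha\gamma_1^{1/\alpha-1}\gamma_2,\\
\lambda_3&=\gamma_1\gamma_2^{1/\alpha-1}, & \lambda_4&=\tfrac\beta\alpha\gamma_2^{1/\alpha}.
\end{align*}
Since $c>1$, $\mu>2$ and $L_1>\frac12$, one has $\gamma_1>2$ and $\gamma_2>\frac32$. Then $\lambda_1,\lambda_3>2$ and $\lambda_2,\lambda_4>\frac32$. Each of the four bases $B_j$ in \eqref{old}, the one containing $\lambda_j$, therefore exceeds both $3$ and $\frac32\lambda_j$. As $B_j^s/s$ increases with $s\ge2$, it is at least $B_j^2/2>2\lambda_j$. Adding the last two lines of \eqref{old} now gives $L_2\ge c\sum_j\lambda_j$. Finally,
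\begin{align*}
\sum_{j=1}^4\lambda_j=\big(\gamma_1^{1/\alpha-1}+\gamma_2^{1/\alpha-1}\big)\big(\gamma_1+\tfrac\beta\alpha\gamma_2\big)\ge\Lambda,
\end{align*}
because $0<1/\alpha-1<1$ and $\gamma_2\ge\gamma_2^{\alpha/\beta}$. Hence $k>4c\Lambda$.
\end{Remark}

\section{An Example}

To compare the two gain conditions, take the values used for the two-link manipulators in \cite{dong}, namely $m=2$, $\alpha=7/9$, $\beta=9/7$ and $\gamma_1=\gamma_2=10$. Then $c\approx1.426$, $\lambda\approx5.99$ and $\Lambda\approx35.42$, so \eqref{gain} holds for $k_1,k_2\ge203$. The choice $k_1=k_2=211$ gives $\delta=c\lambda$ and $T_2^*\approx20.6$. For the same data, $\lambda_4\gamma_1\approx319$ and $s_2\approx2.43$, so \eqref{old} forces $k_1,k_2>2\times10^6$. Both conditions are only sufficient, and neither covers the gains $k_1=20$, $k_2=15$ that were simulated in \cite{dong}.

\section{Conclusion}

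This paper has given a short proof of the fixed-time synchronization theorem of \cite{dong}, for the same control law and under the same assumptions on the digraph and the uncertainty. In the coordinate $z=g(q)$, the backstepping analysis reduces to the two cases of Lemma~\ref{lem:key}, and the selection of the backstepping gains reduces to \eqref{gain}. One comparison lemma yields both settling times, and a bound on the variation of the observer correction accounts for the transient.

\end{document}
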